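# A short proof of the Kullback-Leibler convergence rate of the additive exponential series estimator on the simplex

Claude

*Autonomous unpublished manuscript*

ABSTRACT:
We consider a density on the simplex of ordered vectors of $[0,1]^d$ whose logarithm is a sum of univariate functions with Sobolev regularities $r_1,\dots,r_d$. It is estimated from $n$ independent observations by maximum likelihood, using polynomials of degrees $m_1,\dots,m_d$ for these functions. Butucea, Delmas, Dutfoy and Fischer showed that the Kullback-Leibler loss is of order $\sum_i(m_i^{-2r_i}+m_i/n)$ in probability, when $r_i>d$ and the degrees satisfy two growth conditions.
We give a short proof of this theorem. The sampling error is represented by a single polynomial. When this polynomial is bounded by $1/2$, the inequality $e^t\ge1+t$ yields both the existence of the estimator and an oracle inequality. No information projection, localization argument or property of Jacobi polynomials is needed. The proof applies to all integers $r_i\ge1$ and uses only one of the two growth conditions, namely $(\sum_i m_i)^{2d+1}/n\to0$.

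## 1 INTRODUCTION

Uncertain quantities in reliability studies are often ordered by nature, as are the depth and the length of a flaw. When the marginals of such a vector are prescribed, its maximum entropy density is, under suitable conditions, a product of univariate functions on the set of ordered vectors. This led (Butucea et al. 2015) to estimate product-form densities by an additive exponential series model. Their main result, Theorem 3.1, states that the loss of the estimator is of the order of a sum of $d$ univariate rates. The purpose of this paper is to prove that theorem by a simpler argument.

The existing proof is given in (Butucea et al. 2018) and extends the univariate analysis of (Barron & Sheu 1991). It splits the loss into a bias term and a variance term, and relies on a study of Jacobi polynomials which includes their mixed scalar products on the simplex. A more economical route is offered by the theory of concave extended linear models of (Stone 1994) and (Huang 2001); see Theorems 3.1 and 3.2 of (Huang & Su 2021) for a recent formulation. There, a first localization argument places the best approximation within the model in a small uniform neighbourhood of the true log-density. A second one places the estimator near this approximation. The likelihood is then treated as locally quadratic, and each localization costs one growth condition. Finite-sample bounds based on self-concordance, as in (Ostrovskii & Bach 2021), also work around the best approximation and control the variation of the Hessian.

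We dispense with these steps. On the linear span of the model, the difference between the empirical and the true distribution acts as the scalar product with one polynomial $s$. If $\|s\|_\infty\le1/2$, a pointwise inequality bounds this scalar product by half of the Kullback-Leibler divergence plus a term which is quadratic in $s$. The bound holds for every density of the model, however far it is from the true one. We can therefore compare the estimator directly with any competitor, without ever estimating its uniform norm. The growth condition attached to the bias disappears as a consequence.

The ingredients are classical. The pointwise inequality is a form of the Fenchel-Young inequality for $e^t-1-t$. The polynomial $s$ is the stochastic part of an orthogonal series estimator. Its squared norm is the chi-square type statistic used in (Barron & Sheu 1991) and (Castellan 2003). The two lemmas on polynomials are known, and we include their proofs. Our contribution is the way these ingredients are combined in Proposition 3.2, which we have not seen elsewhere. Beyond elementary analysis and probability, the proof of the theorem uses only A. A. Markov's inequality for the derivative of a univariate polynomial.

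Section 2 describes the estimator and states the theorem. Section 3 contains the oracle inequality, and Section 4 the two lemmas on polynomials. In Section 5 we complete the proof and give two complements.

## 2 THE EXPONENTIAL MODEL AND ITS CONVERGENCE RATE

Let $I=[0,1]$ and $\triangle=\{x\in I^d;\ x_1\le\dots\le x_d\}$. This is a compact convex set of volume $1/d!$. Densities are regarded as functions on $\triangle$, and $\|\cdot\|_\infty$ is the supremum norm on the domain of a function. For $r\in\mathbb N^*$, we write $u\in W^2_r$ if $u^{(r-1)}$ is absolutely continuous on $I$ and $u^{(r)}\in L^2(I)$.

We observe independent random vectors $X^1,\dots,X^n$ with density

$$f^0(x)=\exp\Big(\sum_{i=1}^d\ell^0_i(x_i)-\mathrm a_0\Big),\qquad x\in\triangle, \tag{1}$$

where the functions $\ell_i^0$ are bounded and measurable. In particular $b=\inf_\triangle f^0>0$. We set

$$Pg=\int_\triangle g f^0,\qquad P_ng=\frac1n\sum_{j=1}^n g(X^j),\qquad D(f\|f')=\int_\triangle f\log\frac{f}{f'}.$$

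For $m\in(\mathbb N^*)^d$, let $|m|=\sum_i m_i$. The model $\mathcal E_m$ consists of the densities

$$f_\theta(x)=\exp\Big(\sum_{i=1}^d\sum_{k=1}^{m_i}\theta_{i,k}\varphi_{i,k}(x_i)-\psi(\theta)\Big),\qquad\theta\in\mathbb R^{|m|}, \tag{2}$$

where $\psi(\theta)$ is the normalizing constant. In (Butucea et al. 2015), $\varphi_{i,k}$ is a shifted Jacobi polynomial. We only use that its degree is $k$. The constant $1$ and the functions $\varphi_{i,k}(x_i)$ thus form a basis of the space

$$V_m=\Big\{x\mapsto\sum_{i=1}^d p_i(x_i);\ p_i\text{ a polynomial of degree at most }m_i\Big\},$$

which has dimension $|m|+1$. The model $\mathcal E_m$ is the set of all densities whose logarithm is in $V_m$.

The likelihood equations, which express that the gradient of $\theta\mapsto P_n\log f_\theta$ vanishes at $\hat\theta$, can be written as

$$\int_\triangle g f_{\hat\theta}=P_ng\qquad\text{for all }g\in V_m. \tag{3}$$

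A solution satisfies $P_n\log(f_{\hat\theta}/f_\theta)=D(f_{\hat\theta}\|f_\theta)>0$ for all $\theta\ne\hat\theta$, so it is the unique maximizer of the likelihood. We put $\hat f_{m,n}=f_{\hat\theta}$ if (3) has a solution, and $\hat f_{m,n}=d!$ otherwise.

**Theorem 2.1.** *Let $f^0$ be given by (1), with $\ell_i^0\in W^2_{r_i}$ and $r_i\in\mathbb N^*$ for $1\le i\le d$. There is a constant $C$, depending only on $d$, the $r_i$ and the $\ell^0_i$, with the following property. For all $n\in\mathbb N^*$, $m\in(\mathbb N^*)^d$ and $K>0$, with probability at least $1-1/K-C|m|^{2d+1}/n$, the equations (3) have a solution and*

$$D(f^0\|\hat f_{m,n})\le C\sum_{i=1}^d m_i^{-2r_i}+8K\frac{|m|}{n}. \tag{4}$$

*In particular, suppose that $m=m(n)$ satisfies*

$$|m|^{2d+1}/n\to0. \tag{5}$$

*Then the maximum likelihood estimator exists with probability tending to $1$, and*

$$D(f^0\|\hat f_{m,n})=O_p\Big(\sum_{i=1}^d\Big(m_i^{-2r_i}+\frac{m_i}{n}\Big)\Big). \tag{6}$$

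*If moreover $m_i\to\infty$ for all $i$, the loss converges to $0$ in probability.*

*Remark 2.2.* Theorem 3.1 of (Butucea et al. 2015) is the asymptotic part of this statement, under the additional assumptions $r_i>d$ for all $i$ and $|m|^{2d}\sum_i m_i^{-2r_i}\to0$.

## 3 AN ORACLE INEQUALITY

In this section we only use that $\log f^0$ is bounded. We abbreviate $D(f^0\|f)$ to $D(f)$.

### 3.1 *An elementary inequality*

**Lemma 3.1.** *For $f\in\mathcal E_m$ and any measurable function $y:\triangle\to[-1,1]$, we have*

$$P\Big(y\log\frac f{f^0}\Big)\le D(f)+P(y^2).$$

*Proof.* Let $h=\log(f/f^0)$. Using $e^t\ge1+t$ twice, and $1+y\ge0$, we get

$$e^h\ge(1+y)e^{h-y}\ge(1+y)(1+h-y)=1+h+yh-y^2.$$

Apply $P$, and note that $Pe^h=1$ and $Ph=-D(f)$. ∎

### 3.2 *The sampling error as a polynomial*

Let $1,e_1,\dots,e_{|m|}$ be an orthonormal basis of $V_m$ in $L^2(P)$, and define

$$s=\sum_{k=1}^{|m|}(P_ne_k)\,e_k\in V_m.$$

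We have

$$P_ng-Pg=P(sg)\quad\text{for all }g\in V_m,\qquad\qquad\mathbb E\big[P(s^2)\big]=\frac{|m|}n. \tag{7}$$

The first identity is checked on the basis. The second holds because $P(s^2)=\sum_k(P_ne_k)^2$, and each $P_ne_k$ is an average of $n$ independent variables with mean $0$ and variance $1$.

### 3.3 *Existence and loss of the estimator*

**Proposition 3.2.** *If $\|s\|_\infty\le1/2$, then (3) has a solution, and for all $f\in\mathcal E_m$:*

$$D(\hat f_{m,n})\le3D(f)+8P(s^2).$$

*Proof.* Fix $f\in\mathcal E_m$, and let $f'\in\mathcal E_m$ be any density such that $P_n\log f'\ge P_n\log f$. We apply (7) to $\log(f'/f)\in V_m$, then Lemma 3.1 with $y=2s$ and with $y=-2s$:

$$\begin{aligned}
D(f')-D(f)=-P\log\frac{f'}f&\le(P_n-P)\log\frac{f'}f\\
&=P\Big(s\log\frac{f'}{f^0}\Big)+P\Big(-s\log\frac f{f^0}\Big)\\
&\le\frac12D(f')+\frac12D(f)+4P(s^2).
\end{aligned}$$

All the terms are finite, hence

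$$D(f')\le3D(f)+8P(s^2). \tag{8}$$

It remains to see that the likelihood attains its maximum. Lemma 3.1, with $y$ the sign of $\log(f'/f^0)$, gives $P|\log(f'/f^0)|\le D(f')+1$. Together with (8), this shows that the set

$$\Big\{g\in V_m;\ \int_\triangle e^g=1,\ P_ng\ge P_n\log f\Big\}$$

is bounded in $L^1(P)$. It is a non-empty closed subset of a finite-dimensional space, so it is compact, and the linear form $P_n$ attains its maximum on it. The corresponding density maximizes the likelihood over $\mathcal E_m$. It therefore solves (3), and we may take it as $f'$ in (8). ∎

## 4 TWO PROPERTIES OF POLYNOMIALS

### 4.1 *Uniform norm on $\triangle$*

Markov's polynomial inequality states that $\max_I|Q'|\le2M^2\max_I|Q|$ for every real polynomial $Q$ of degree at most $M$; see Chapter 4 of (DeVore & Lorentz 1993). It yields, by a classical argument, the following Nikol'skii inequality. A version for general convex bodies is Theorem 4.6 of (Ditzian & Prymak 2016).

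**Lemma 4.1.** *Let $g\in V_m$. Then $|g|\ge\|g\|_\infty/2$ on a subset of $\triangle$ of volume $(2|m|)^{-2d}/d!$. Consequently,*

$$\|g\|_\infty^2\le A_m\,P(g^2),\qquad\text{with}\quad A_m=4\,d!\,(2|m|)^{2d}/b.$$

*Proof.* Let $|g|$ attain its maximum at $z\in\triangle$, and let $\lambda=(2|m|)^{-2}$. For $x\in\triangle$, the polynomial $Q(t)=g(z+t(x-z))$ has degree at most $|m|$. Since $\triangle$ is convex, $|Q|\le\|g\|_\infty$ on $I$. Therefore

$$|Q(\lambda)-Q(0)|\le2|m|^2\lambda\|g\|_\infty=\|g\|_\infty/2.$$

Thus $|g|\ge\|g\|_\infty/2$ on the set $z+\lambda(\triangle-z)\subset\triangle$, whose volume is $\lambda^d/d!$. Integrating $g^2f^0$ over this set gives the second claim. ∎

### 4.2 *Approximation on $I$*

We use the standard substitution which turns cosine sums into algebraic polynomials, that is, the Chebyshev expansion. This expansion also replaces the Legendre expansion of (Barron & Sheu 1991) in a recent bound on the univariate bias (arXiv:2612.18265).

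**Lemma 4.2.** *Let $r\in\mathbb N^*$ and $u\in W^2_r$. There is $R<\infty$ such that, for every $M\in\mathbb N^*$, some polynomial $p$ of degree at most $M$ satisfies*

$$\|u-p\|_\infty^2\le2R\qquad\text{and}\qquad\int_I(u-p)^2\le R\,M^{-2r}.$$

*Proof.* Let $\tau(\omega)=(1+\cos\omega)/2$ and $U=u\circ\tau$. The function $U$ is even and $2\pi$-periodic. Since $\tau$ is smooth and piecewise monotone, $U^{(r-1)}$ is absolutely continuous. By the chain rule, $U^{(r)}$ is almost everywhere the sum of $(u^{(r)}\circ\tau)(\tau')^r$ and of terms involving only $u',\dots,u^{(r-1)}$, which are bounded. As $(\tau')^2=\tau(1-\tau)$, we have

$$\int_0^\pi(u^{(r)}\circ\tau)^2(\tau')^{2r}\,d\omega=\int_Iu^{(r)}(t)^2\,\big(t(1-t)\big)^{r-1/2}\,dt<\infty. \tag{9}$$

Hence $U^{(r)}$ is square integrable over a period. By Parseval's identity, the Fourier series $\sum_{k\ge0}c_k\cos(k\omega)$ of $U$ satisfies $R=\sum_{k\ge1}k^{2r}c_k^2<\infty$. The Cauchy-Schwarz inequality gives $\sum_{k\ge1}|c_k|\le\sqrt{2R}$, so the series converges uniformly to $U$.

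Since $\cos(k\omega)$ is a polynomial of degree $k$ in $\tau(\omega)$, the partial sum of order $M$ equals $p\circ\tau$ for a polynomial $p$ of degree at most $M$. Then $\|u-p\|_\infty\le\sum_{k>M}|c_k|\le\sqrt{2R}$. Using $|\tau'|\le1/2$, we also get

$$\int_I(u-p)^2=\int_0^\pi(U-p\circ\tau)^2|\tau'|\,d\omega\le\frac\pi4\sum_{k>M}c_k^2\le R\,M^{-2r}.\qquad∎$$

## 5 APPLICATION TO THE CONVERGENCE RATE

### 5.1 *Proof of Theorem 2.1*

By Lemma 4.1 and (7),

$$\mathbb P\big(\|s\|_\infty>1/2\big)\le4\,\mathbb E\|s\|_\infty^2\le4A_m\frac{|m|}n=\frac{4^{d+2}d!}{b}\,\frac{|m|^{2d+1}}n. \tag{10}$$

By (7) again, $\mathbb P\big(P(s^2)>K|m|/n\big)\le1/K$. Outside these two events, Proposition 3.2 shows that (3) has a solution and that

$$D(\hat f_{m,n})\le3\inf_{f\in\mathcal E_m}D(f)+8K\frac{|m|}n. \tag{11}$$

To bound the infimum, apply Lemma 4.2 to $\ell_i^0$ with $M=m_i$, and denote by $R_i$ and $p_i$ the resulting constant and polynomial. Let

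$$h(x)=\sum_{i=1}^d(p_i-\ell^0_i)(x_i),\qquad f=\frac{f^0e^h}{Pe^h}.$$

By (1), $f$ belongs to $\mathcal E_m$. Moreover $\|h\|_\infty\le H=\sum_i\sqrt{2R_i}$, and $H$ does not depend on $m$. We use in turn $\log t\le t-1$, Taylor's formula, and the Cauchy-Schwarz inequality together with $\triangle\subset I^d$:

$$D(f)=\log Pe^h-Ph\le P(e^h-1-h)\le\frac{e^H}2P(h^2)\le\frac{e^H}2\,d\,\|f^0\|_\infty\sum_{i=1}^dR_i\,m_i^{-2r_i}.$$

Inserting this in (11) proves (4), with the stated probability.

Under (5), the bound (10) tends to $0$, so the estimator exists with probability tending to $1$. Since $K$ is arbitrary, (4) gives (6). Finally, (5) implies $|m|/n\to0$, which gives the last assertion. ∎

### 5.2 *Complements*

The two remarks below are not needed for Theorem 2.1.

*Remark 5.1 (Weighted Sobolev spaces).* In (Butucea et al. 2018), the $r_i$-th derivative of $\ell_i^0$ is only assumed to be square integrable for the weight $t^{i-1}(1-t)^{d-i}$. If $r_i\ge d$, this weight dominates $(t(1-t))^{r_i-1/2}$, so the integral (9) is still finite. Hence, for $r_i\ge d$, Theorem 2.1 holds with the same proof under this weaker assumption, the $(r_i-1)$-th derivative being as before absolutely continuous on $I$.

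*Remark 5.2 (Larger degrees).* In the asymptotic part of Theorem 2.1, condition (5) can be relaxed to

$$|m|^{2d}\log(2|m|)/n\to0. \tag{12}$$

It is enough to improve (10). For $x\in\triangle$, we have $s(x)=P_n\kappa_x$, where $\kappa_x=\sum_ke_k(x)e_k$ belongs to $V_m$ and satisfies $P\kappa_x=0$. Lemma 4.1 gives

$$P(\kappa_x^2)=\kappa_x(x)\le\|\kappa_x\|_\infty\le\sqrt{A_mP(\kappa_x^2)},$$

so $P(\kappa_x^2)$ and $\|\kappa_x\|_\infty$ are both at most $A_m$. Bernstein's inequality states that, for a centred function $\kappa$ and $t>0$,

$$\mathbb P(|P_n\kappa|>t)\le2\exp\Big(-\frac{nt^2}{2P(\kappa^2)+2t\|\kappa\|_\infty/3}\Big).$$

It yields $\mathbb P(|s(x)|>1/4)\le2e^{-n/(35A_m)}$. If $\|s\|_\infty>1/2$, then by Lemma 4.1 we have $|s|>1/4$ on a fraction at least $(2|m|)^{-2d}$ of the volume of $\triangle$. Fubini's theorem therefore gives

$$\mathbb P\big(\|s\|_\infty>1/2\big)\le2\,(2|m|)^{2d}\,e^{-n/(35A_m)},$$

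which tends to $0$ under (12).

In particular, the choice $m_i=\lfloor n^{1/(2r_i+1)}\rfloor$ is admissible as soon as $r_i\ge d$ for all $i$, instead of $r_i>d$. It gives the rate $n^{-2\min(r)/(2\min(r)+1)}$.

## 6 CONCLUSIONS

The convergence rate of the additive exponential series estimator follows from one deterministic inequality, Proposition 3.2, and from two classical properties of polynomials. The sample enters the argument only through the polynomial $s$, and the choice of basis plays no role.

The product form of $f^0$ is used only to bound the infimum in (11). That inequality therefore holds, with the same probability, for every density on $\triangle$ with bounded logarithm. This is relevant when the data may not come from a product-form density, as in the industrial case of (Butucea et al. 2015).

When $\min(r)<d$, the bound (6) remains valid under (12), but this condition excludes the degrees which balance its two terms. We do not address the best rate attainable by the estimator in that case.

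## REFERENCES

Barron, A. R. & C.-H. Sheu (1991). Approximation of density functions by sequences of exponential families. *The Annals of Statistics 19*(3), 1347–1369.

Butucea, C., J.-F. Delmas, A. Dutfoy, & R. Fischer (2015). Nonparametric estimation of distributions of order statistics with application to nuclear engineering. In *Proceedings of ESREL 2015*.

Butucea, C., J.-F. Delmas, A. Dutfoy, & R. Fischer (2018). Fast adaptive estimation of log-additive exponential models in Kullback-Leibler divergence. *Electronic Journal of Statistics 12*. arXiv:1604.06304.

Castellan, G. (2003). Density estimation via exponential model selection. *IEEE Transactions on Information Theory 49*(8), 2052–2060.

DeVore, R. A. & G. G. Lorentz (1993). *Constructive Approximation*. Berlin: Springer.

*Distributional reinforcement learning via Bellman-closed statistics* (2026). Preprint, arXiv:2612.18265, Appendix D.

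Ditzian, Z. & A. Prymak (2016). On Nikol'skii inequalities for domains in $\mathbb R^d$. *Constructive Approximation 44*. arXiv:1409.5397.

Huang, J. Z. (2001). Concave extended linear modeling: a theoretical synthesis. *Statistica Sinica 11*, 173–197.

Huang, J. Z. & Y. Su (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. *The Annals of Statistics 49*(6), 3383–3407.

Ostrovskii, D. & F. Bach (2021). Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics 15*. arXiv:1810.06838.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *The Annals of Statistics 22*(1), 118–171.
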